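\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\title{A sharp identifiability threshold for the clocks of\\ subordinated Wright-Fisher priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A subordinated Wright-Fisher prior is a Wright-Fisher diffusion run on the clock of an independent subordinator. A sharp threshold is found for the clock to be determined, among all subordinators, by the prior it induces. A clock making jumps of sizes $a/k$, $k\geq1$, at rates $e^{o(k)}$ is determined if $a<\pi/2$ and is not if $a>\pi/2$, for all mutation rates and any number of types. The full critical curve is obtained for exponentially decaying rates. For a stable, gamma or inverse Gaussian clock with L\'evy density $p$, the prior is shown to fix the L\'evy tail at $s$ up to an error of exactly $\pm(1+o(1))s^2p(s)/\pi$ as $s\downarrow0$. The threshold rests on a new oscillation theorem, which also gives the optimal rate at which two population size histories with the same expected frequency spectrum must cross.
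\end{abstract}

\section{Introduction}

The Wright-Fisher (WF) diffusion $X$ models the frequencies of $K\geq2$ types under random drift and parent-independent mutation at rates $\theta\in(0,\infty)^K$. It is reversible with respect to the Dirichlet$(\theta)$ distribution and has computable filters \cite{PR14}, which makes it a convenient time-dependent prior. Judd and Span\`o \cite{JS26} showed that this tractability survives when $X$ is run on an independent random clock. If the clock is a subordinator $S$, data collected at times $t_0<t_1<\cdots$ are modelled by
\begin{equation}\label{model}
\begin{aligned}
Y(t_i)\mid \wt X(t_i)&\sim \text{Multinomial}(m_i,\wt X(t_i)),\qquad i=0,1,\ldots,\\
\wt X(t)&=X(S(t)),\qquad t\geq0,
\end{aligned}
\end{equation}
and $\wt X$ is called a \emph{subordinated Wright-Fisher} (sWF) prior. Subordinated WF diffusions and their coalescent duals also appear in \cite{GS10} and, as models of recurrent bottlenecks, in \cite{GMS22}.

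In \cite{JS26} the law of $S$ is read as a hyperprior, whose drift $\beta$ and L\'evy measure $\Pi$ express beliefs about the diffusive and the jump behaviour of the signal. This paper asks \emph{how finely the prior distinguishes the jump sizes of its clock}. The prior depends on $S$ only through the values of its Laplace exponent at the WF eigenvalues $\lambda_n\sim n^2/2$. Since $\sum_{n\geq1}1/\lambda_n<\infty$, M\"untz's theorem indicates that some information is lost, as Myers, Fefferman and Patterson \cite{MFP08} observed for population size histories. We measure the loss with sharp constants.

\subsubsection*{A threshold for the jump sizes}

Suppose that $S$ makes jumps of size $a/k$ at rate $e^{-\gamma k+o(k)}$, $k=1,2,\ldots$, where $\gamma\geq0$, and put
\begin{equation}\label{astar}
a_*(\gamma)=\frac{\gamma+\sqrt{\gamma^2+4\pi^2}}{4},\qquad\text{so that}\quad a_*(0)=\frac\pi2 .
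\end{equation}
We will prove that no other subordinator induces the same prior if $a<a_*(\gamma)$, and that infinitely many do if $a>a_*(\gamma)$. For example, the clock $S$ with L\'evy measure $\sum_kk^{-1/2}\delta_{1/k}$, a discrete version of the $1/2$-stable clock, is identifiable, and $2S$ is not. Both statements are special cases of Proposition \ref{prop threshold}, which does not require an arithmetic structure.

Above the threshold the prior says nothing about the far tail of $\Pi$. It is induced by a clock with bounded jumps, and also by a clock with infinite mean. The same holds for the stable, gamma and inverse Gaussian clocks of \cite{JS26}. Their small jumps, however, are determined very accurately. If $p$ is the L\'evy density, the rate of jumps of size at least $s$ diverges as $s\downarrow0$, yet over all clocks inducing the same prior it varies only by $\pm(1+o(1))s^2p(s)/\pi$, which tends to zero. The constant $1/\pi$ is exact (Proposition \ref{prop resolution}).

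\subsubsection*{Oscillation and frequency spectra}

The difference between the L\'evy tails of two clocks inducing the same prior is orthogonal to every $e^{-\lambda_ns}$, $n\geq1$. Such functions have been studied in demographic inference, which provides the closest earlier work. The counterexample of \cite{MFP08} is built from $s^{-1/2}e^{-s/8}\cos(\pi^2/s)$. In the other direction, Bhaskar and Song \cite{BS14} used Descartes' rule of signs to show that any such function must change sign infinitely often. For clocks, their argument settles the case of finitely many jump sizes.

We close the gap between these two results. The number $V$ of sign changes beyond distance $s$ from the left end of the support satisfies $\limsup_{s\downarrow0}sV\geq\pi$ (Proposition \ref{prop osc}). Thus the function of \cite{MFP08} oscillates as slowly as possible. To the best of our knowledge, no sharp rate was known.

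There is a parallel theory for Fourier transforms. Eremenko and Novikov \cite{EN04} found the minimal oscillation of a function with a spectral gap, and their Section 2 describes results of Ostrovskii and Ulanovskii, in terms of Beurling-Malliavin density, for transforms that are only analytic on an interval. Mitkovski and Poltoratski \cite{MP15} described the positive measures determined by their Fourier transform on an interval. The factor $2$ between our constants $\pi$ and $\pi/2$ has the same origin as in their Theorem 1.5. The two problems nevertheless have different answers. In the Fourier problem a measure with an exponential moment is always determinate, whereas here exponential decay only moves the threshold along the curve \eqref{astar}. Our proofs do not use these results.

\subsection{Structure of the paper}

Section \ref{sec swf} recalls the sWF prior and defines identifiability. Section \ref{sec difference} gives two properties of the difference between equivalent clocks, and the application to frequency spectra. The threshold is stated in Section \ref{sec threshold}, and clocks with a L\'evy density are treated in Section \ref{sec density}. All proofs are collected in the Appendix.

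\section{Subordinated Wright-Fisher priors}\label{sec swf}

Let $|\theta|=\sum_i\theta_i$. The WF diffusion has generator
$$
\mathcal L=\frac12\sum_{i=1}^K(\theta_i-|\theta|x_i)\frac{\partial}{\partial x_i}+\frac12\sum_{i,j=1}^Kx_i(\delta_{ij}-x_j)\frac{\partial^2}{\partial x_i\partial x_j}.
$$
The orthogonal polynomials of degree $n$ for the Dirichlet$(\theta)$ distribution are eigenfunctions of $-\mathcal L$ (see e.g.\ \cite{GS10}), with eigenvalue
$$
\lambda_n=\frac{n(n+|\theta|-1)}2=\frac{(n+c)^2-c^2}2,\qquad c:=\frac{|\theta|-1}2 .
$$
A \emph{clock} will be a subordinator $S$ without killing, independent of $X$. Its Laplace exponent is
\begin{equation}\label{psi}
\psi(z)=\beta z+\int_{(0,\infty)}(1-e^{-zs})\,\Pi(\dif s)=\beta z+z\int_0^\infty e^{-zs}\,\bar\Pi(s)\dif s,
\end{equation}
where $\beta\geq0$, $\int(1\wedge s)\,\Pi(\dif s)<\infty$ and $\bar\Pi(s):=\Pi([s,\infty))$. The process $X\circ S$ is Markov, with the same eigenfunctions as $X$ and with eigenvalues $e^{-t\psi(\lambda_n)}$ \cite{GS10,JS26}. The characteristics of a second clock $S^*$ will carry a star.

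\subsection{Equivalent clocks}

\begin{defn}
Two clocks are \emph{equivalent}, written $S^*\sim S$, if $X\circ S^*$ and $X\circ S$ have the same transition function. The clock $S$ is \emph{identifiable} if $S^*\sim S$ implies $(\beta^*,\Pi^*)=(\beta,\Pi)$.
\end{defn}

No restriction is placed on the competitor $S^*$. The following elementary statement shows that the definition describes what data can reveal, even with one draw per sampling time.

\begin{prop}\label{prop equiv}
For any $h>0$, the following are equivalent.
\begin{itemize}
\item[(i)] $S^*\sim S$.
\item[(ii)] $\psi^*(\lambda_n)=\psi(\lambda_n)$ for all $n\geq1$.
\item[(iii)] In the stationary model \eqref{model} with $t_i=ih$ and $m_i=1$, the data have the same law under both clocks.
\end{itemize}
Equivalent clocks have the same drift and the same total jump rate.
\end{prop}

\begin{rmk}
The non-Markovian clocks $S(R(t))$ of \cite{JS26} reduce to this setting. Let $S\neq0$, and let $R$ be the inverse of an independent, strictly increasing subordinator with exponent $\varphi$, normalised by $\varphi(1)=1$. The $n$-th eigenvalue $\E[e^{-\psi(\lambda_n)R(t)}]$ has Laplace transform $\varphi(z)/[z(\varphi(z)+\psi(\lambda_n))]$ in $t$. Hence the prior determines $\varphi$ and the equivalence class of $S$. Conversely, these determine the law of $(X\circ S)\circ R$.
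\end{rmk}

\section{The difference between equivalent clocks}\label{sec difference}

Call a real function $\Delta$ on $(0,\infty)$ \emph{null} if, for all sufficiently large $n$,
\begin{equation}\label{null}
\int_0^\infty e^{-\lambda_ns}\Delta(s)\dif s=0,
\end{equation}
the integral converging absolutely. If $S^*\sim S$, then $\bar\Pi^*-\bar\Pi$ is null by \eqref{psi} and Proposition \ref{prop equiv}.

\subsection{A frequency cut-off}

The natural coordinate is the reciprocal jump size $u=1/s$. In this coordinate, equivalent L\'evy measures can differ asymptotically only at frequencies of modulus at least $\pi^2$.

\begin{prop}\label{prop gap}
For every clock $S$ there is a constant $C$ such that, for all $S^*\sim S$,
\begin{equation}\label{close}
|\psi^*(z)-\psi(z)|\leq C(1+z)e^{-\pi\sqrt{2z}},\qquad z\geq0 .
\end{equation}
Let $D(u)=\bar\Pi^*(1/u)-\bar\Pi(1/u)$. The transform $\widehat D(\zeta)=\int_0^\infty e^{-\zeta u}D(u)\dif u$ continues analytically from $\Re\zeta>0$ to the region $|\zeta|-\Re\zeta<\pi^2$, which contains the segment $(-i\pi^2,i\pi^2)$. On compact subsets of this region it is bounded uniformly over $S^*\sim S$.
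\end{prop}

The frequency $\pi^2$ corresponds to the period $2/\pi$, and the jump sizes $a/k$ have spacing $1/a$ in the coordinate $u$. This suggests the critical value $a=\pi/2$.

\subsection{Oscillation}

Let $V_\Delta(s,t)$ be the number of sign changes of $\Delta$ in $(s,t)$. Precisely, it is the least $m\leq\infty$ such that $(s,t)$ can be cut into $m+1$ intervals, on each of which $\Delta\geq0$ a.e.\ or $\Delta\leq0$ a.e., with $m=\infty$ if no finite number suffices.

\begin{prop}\label{prop osc}
Let $\Delta$ be null, and suppose that $0<\int_0^\delta e^{b/s}|\Delta(s)|\dif s<\infty$ for some $\delta>0$ and $b\geq0$. Then
\begin{equation}\label{osc}
\limsup_{s\downarrow0}\,s\,V_\Delta(s,\delta)\geq\sqrt{\pi^2+2b}.
\end{equation}
For every $\theta$ and every $b\geq0$, equality holds for the null function
\begin{equation}\label{extremal}
\Delta_b(s)=s^{-1/2}e^{-c^2s/2-b/s}\sin\Big(\frac{\pi\sqrt{\pi^2+2b}}{s}-\pi c\Big).
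\end{equation}
\end{prop}

No regularity is assumed of $\Delta$, and its sign changes may cluster arbitrarily. For $|\theta|=2$ and $b=0$, \eqref{extremal} is, up to sign, the function of \cite{MFP08}.

\subsection{Population size histories}

Consider Kingman's coalescent with variable population size and finite expected coalescence times. Let $\wt\eta$ be the population size as a function of the cumulative coalescence rate. By \cite[Lemma 1 and formula (4)]{BS14}, the expected frequency spectra of samples of all sizes determine the numbers $\int_0^\infty e^{-\binom m2s}\,\wt\eta(s)\dif s$, $m\geq2$, up to a common positive factor.

\begin{cor}\label{cor sfs}
Suppose that two histories have the same expected frequency spectrum for every sample size. Then there is $\kappa>0$ such that $\Delta=\wt\eta_1-\kappa\wt\eta_2$ either vanishes a.e., or satisfies
$$
\limsup_{s\downarrow0}\,s\,V_\Delta(\ell+s,\ell+\delta)\geq\pi\qquad\text{for every }\delta>0,
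$$
where $\ell$ is the left end of its essential support. The constant $\pi$ is optimal, even among histories bounded away from $0$ and $\infty$.
\end{cor}

\section{The identifiability threshold}\label{sec threshold}

Where we prove that identifiability fails, it fails in the following strong sense.

\begin{defn}
A clock $S$ is \emph{flexible} if, for every $\delta>0$, each finite measure on $(\delta,\infty)$ that is sufficiently close to $\Pi|_{(\delta,\infty)}$ in total variation equals $\Pi^*|_{(\delta,\infty)}$ for some $S^*\sim S$.
\end{defn}

Truncating $\Pi$ far out, or adding a small heavy-tailed measure, shows that a flexible clock is equivalent both to a clock with bounded jumps and to a clock with infinite mean. Our main result is the following.

\begin{prop}\label{prop threshold}
Let $S$ be a clock with arbitrary drift and L\'evy measure $\Pi$.
\begin{itemize}
\item[(i)] Suppose that $\Pi$ is carried by a set with no accumulation point in $(0,\infty)$, having $N(s)$ points in $[s,1]$. With the convention $\sup\emptyset=0$, put
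$$
a=\limsup_{s\downarrow0}sN(s),\qquad b=\sup\Big\{\gamma>0:\int e^{\gamma/s}\,\Pi(\dif s)<\infty\Big\}.
$$
If $4a^2<\pi^2+2b$, then $S$ is identifiable.
\item[(ii)] Suppose that the atoms of $\Pi$ include points $s_1>s_2>\cdots$ such that, for some $a\in(0,\infty)$ and $b\geq0$,
$$
ks_k\to a,\qquad \inf_k\Big(\frac1{s_{k+1}}-\frac1{s_k}\Big)>0,\qquad \Pi(\{s_k\})\geq e^{-(b+o(1))/s_k}.
$$
If $4a^2>\pi^2+2b$, then $S$ is flexible, and hence not identifiable.
\end{itemize}
\end{prop}

For $s_k=a/k$ and rates $e^{-\gamma k+o(k)}$, both parts apply with $b=\gamma a$. The positive root of $4a^2=\pi^2+2\gamma a$ is \eqref{astar}, so we obtain the following.

\begin{cor}\label{cor harmonic}
Let $\Pi=\sum_{k\geq1}w_k\delta_{a/k}$, where $\sum_kw_k/k<\infty$ and $k^{-1}\log w_k\to-\gamma$ with $\gamma\in[0,\infty)$. For all $K$, $\theta$ and $\beta$, the clock is identifiable if $a<a_*(\gamma)$ and flexible if $a>a_*(\gamma)$.
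\end{cor}

\begin{rmk}
(a) Part (i) with $a=0$ shows that the Poisson clock, and every clock with integer jumps, is identifiable among all subordinators.

(b) If a prior is assigned to $(\beta,\Pi)$, the likelihood of \eqref{model} is constant on equivalence classes. For a flexible clock, therefore, data cannot separate bounded jumps from an infinite mean without help from that prior.

(c) The boundary case $4a^2=\pi^2+2b$ is not decided here.
\end{rmk}

\section{Clocks with a L\'evy density}\label{sec density}

We now assume that, near the origin, $\Pi$ has a density with
\begin{equation}\label{density}
p(s)=(1+o(1))\,As^{-1-\alpha}\quad\text{as }s\downarrow0,\qquad A>0,\quad\alpha\in[0,1).
\end{equation}
This covers the stable, tempered stable, inverse Gaussian and gamma clocks. That such clocks are not identifiable can be seen by perturbing $p$ as in \cite{MFP08}. The next result gives the exact asymptotic size of the ambiguity.

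\begin{prop}\label{prop resolution}
Under \eqref{density} the clock is flexible and, as $s\downarrow0$,
\begin{align*}
\sup_{S^*\sim S}\bar\Pi^*(s)&=\bar\Pi(s)+\Big(\frac1\pi+o(1)\Big)s^2p(s),\\
\inf_{S^*\sim S}\bar\Pi^*(s)&=\bar\Pi(s)-\Big(\frac1\pi+o(1)\Big)s^2p(s).
\end{align*}
\end{prop}

The error is the mass that $\Pi$ gives to an interval of length $s^2/\pi$ near $s$. In this sense the prior locates jump sizes near $s$ to within $\pm s^2/\pi$. This is half the spacing of the critical sequence $\pi/(2k)$ in Corollary \ref{cor harmonic}.

Given Proposition \ref{prop gap}, the upper bound on the error is a uniform, weighted form of a one-sided Tauberian inequality \cite[Theorem 1.3]{DV18}, and we prove it by the extremal function method of Graham and Vaaler \cite{GV81}. The lower bound requires exactly equivalent clocks that nearly attain this inequality.

\newpage
\appendix
\setcounter{equation}{0}
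\renewcommand{\theequation}{A-\arabic{equation}}
\renewcommand{\thesection}{A-\arabic{section}}

\section{Notation and standard estimates}

The letter $C$ denotes constants that may change from line to line. Put $\xi_n=n+c$, so that $2\lambda_n=\xi_n^2-c^2$. For $\kappa>1/2$ define the even entire function
\begin{equation}\label{W}
W_\kappa(\xi)=\frac1{\Gamma(\kappa+\xi)\Gamma(\kappa-\xi)}=\frac1{\Gamma(\kappa)^2}\prod_{m\geq0}\Big(1-\frac{\xi^2}{(\kappa+m)^2}\Big).
\end{equation}
The reflection formula and Stirling's formula give
\begin{align}
W_\kappa(\xi)&=\pi^{-1}\xi^{1-2\kappa}\sin(\pi(\kappa-\xi))\,\big(1+O(1/|\xi|)\big),&&\Re\xi\geq0,\ |\xi|\to\infty,\label{W1}\\
W_\kappa(\xi)&=(2\pi)^{-1}(-i\xi)^{1-2\kappa}e^{-i\pi\xi}\,\big(1+O(1/\Im\xi)\big),&&\Im\xi\to+\infty,\label{W2}
\end{align}
the latter uniformly in $\Re\xi\in\R$. In particular $|W_\kappa(\xi)|\leq Ce^{\pi|\Im\xi|}$. We write $W=W_{1+c}$, whose zeros are $\pm\xi_n$, $n\geq1$.

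For $r>0$, completing the square gives
$$
h_r(s):=\sum_{n\geq0}e^{r\xi_n-\lambda_ns}=e^{r^2/(2s)+c^2s/2}\sum_{n\geq0}e^{-s(\xi_n-r/s)^2/2}.
$$
Using this for $s\leq1$, and $e^{rc}\leq h_r(s)\leq h_r(1)$ for $s\geq1$, we get
\begin{equation}\label{hr}
C^{-1}e^{r^2/(2s)}\leq h_r(s)\leq C(1+s^{-1/2})e^{r^2/(2s)},\qquad s>0 .
\end{equation}

By the \emph{zero bound} we mean the fact that a non-trivial real combination of $m$ distinct real exponentials has at most $m-1$ real zeros, counted with multiplicity.

\section{Proofs}

\subsection{Equivalence and the frequency cut-off}

\begin{proof}[Proof of Proposition \ref{prop equiv}]
The eigenfunctions span the polynomials, which determine measures on the simplex, so (i) and (ii) are equivalent. Clearly (i) implies (iii).

Assume (iii). Let $e_0=1,e_1,\ldots$ be the orthonormal polynomials in $x_1$ for the Beta$(\theta_1,|\theta|-\theta_1)$ distribution. In this basis the transition operator $P$ over time $h$ is diagonal, with entries $\rho_n=e^{-h\psi(\lambda_n)}>0$. Multiplication by $x_1$ is a symmetric tridiagonal matrix $M$ with $M_{j,j+1}\neq0$. The probability that the first $2n$ draws are all of type $1$ is $\langle e_0,M(PM)^{2n-1}e_0\rangle$. This is a sum over paths from $0$ to $0$ with $2n$ steps in $\{-1,0,1\}$. Exactly one path reaches level $n$, and it contributes $\rho_n\prod_{j<n}\rho_j^2M_{j,j+1}^2$. The other paths involve only $\rho_1,\ldots,\rho_{n-1}$. Induction on $n$ gives (ii).

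Finally, $\beta=\lim_n\psi(\lambda_n)/\lambda_n$ and $\Pi((0,\infty))=\lim_n(\psi(\lambda_n)-\beta\lambda_n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop gap}]
Let $E=\psi^*-\psi$ and $\Delta=\bar\Pi^*-\bar\Pi$. For $\Re z\geq0$ we have $|1-e^{-zs}|\leq C(1+|z|)(1-e^{-\lambda_1s})$. Hence $E(z)/(1+z)$ is bounded by $C\psi(\lambda_1)$ in the right half-plane, and it vanishes at each $\lambda_n$. Dividing by the Blaschke product and using \eqref{W}, we get for $z\geq0$
$$
\frac{|E(z)|}{1+z}\leq C\prod_{n\geq1}\Big|\frac{1-z/\lambda_n}{1+z/\lambda_n}\Big|=C\,\bigg|\frac{W(\sqrt{c^2+2z})}{W(\sqrt{c^2-2z})}\bigg| .
$$
Now \eqref{close} follows from \eqref{W1} and \eqref{W2}.

Let $j(x)=\sum_{k\geq0}(-x)^k/(k!(k+1)!)=J_1(2\sqrt x)/\sqrt x$, where $J_1$ is the Bessel function. Poisson's integral for $J_1$ gives $|j(x)|\leq e^{2|\Im\sqrt x|}$, and termwise integration gives $\int_0^\infty e^{-zs}z\,j(\zeta z)\dif z=s^{-2}e^{-\zeta/s}$. For $\zeta,\epsilon>0$, Fubini's theorem and \eqref{psi} yield
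$$
\int_0^\infty e^{-\epsilon z}E(z)\,j(\zeta z)\dif z=\int_0^\infty\Delta(s)\,\frac{e^{-\zeta/(s+\epsilon)}}{(s+\epsilon)^2}\dif s .
$$
The kernel on the right is at most $C/(1+s^2)$, uniformly in $\epsilon$. Letting $\epsilon\downarrow0$ and substituting $u=1/s$, we obtain $\widehat D(\zeta)=\int_0^\infty E(z)j(\zeta z)\dif z$. By \eqref{close}, this integral converges locally uniformly, with bounds independent of $S^*$, wherever $|\Im\sqrt{2\zeta}|<\pi$. That is the stated region.
\end{proof}

\subsection{Oscillation}

As in Sturm's classical argument, we test $\Delta$ against a combination of exponentials with the same sign changes. There may be infinitely many of these, so the test functions must stay under control near $0$. Lemma \ref{lem ref} provides a controlled series whose zeros lie to the right of the required points. Lemma \ref{lem move} shows that moving zeros to the left preserves the control.

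\begin{lem}\label{lem ref}
Let $d>0$, $n_0\geq1$, and let $t_1\geq t_2\geq\cdots\geq0$ satisfy $\limsup_kkt_k<d$. There is a real series $g(s)=e^{-\lambda_{n_0}s}+\sum_{n>n_0}a_ne^{-\lambda_ns}$, absolutely convergent for $s>0$, such that
$$
|g(s)|\leq Cs^{-C}e^{(d^2-\pi^2)/(2s)},\qquad 0<s\leq1,
$$
and $g$ changes sign at points $v_1>v_2>\cdots$ with $v_k>t_k$ for every $k$.
\end{lem}

\begin{proof}
Put $\kappa=\xi_{n_0}$, $\mu_n=\xi_n^2/2$ and
$$
G(s)=\sum_{n\geq n_0}A_ne^{-\mu_ns},\qquad A_n=\frac{\xi_n\cosh(d\xi_n)}{W_\kappa'(\xi_n)} .
$$
The $A_n$ alternate in sign and grow at most exponentially. Apply the residue theorem to the odd function $e^{-s\xi^2/2}\xi\cosh(d\xi)/W_\kappa(\xi)$ on the strip $|\Im\xi|\leq\pi/s$. By \eqref{W1}, vertical segments midway between the poles contribute nothing in the limit. The symmetries $\xi\mapsto-\xi$ and $\xi\mapsto-\bar\xi$ then give
$$
G(s)=-\frac1{2\pi}\Re\int_{\Im\xi=\pi/s}e^{-s\xi^2/2+d\xi}\,\frac{-i\xi}{W_\kappa(\xi)}\dif\xi .
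$$
Insert \eqref{W2} and substitute $\xi=(d+i\pi)/s+y/\sqrt s$, $y\in\R$. By dominated convergence, as $s\downarrow0$,
\begin{equation}\label{Gasym}
G(s)=-\sqrt{2\pi}\,s^{-2\kappa-1/2}\,\Re\Big[(\pi-id)^{2\kappa}e^{(d+i\pi)^2/(2s)}(1+o(1))\Big].
\end{equation}
The same computation with an extra factor $(-\xi^2/2)^j$ shows that each derivative $G^{(j)}$ satisfies the stated growth bound.

Each $G^{(j)}$ is analytic, and its first term dominates at infinity, so it has finitely many zeros in any $[s,\infty)$ with $s>0$. Let $v^{(j)}_k$ be its $k$-th largest sign change. The phase in \eqref{Gasym} is $\pi d/s$ plus a constant, so $G$ has at least $d/s-C$ sign changes in $(s,\infty)$. Hence there is $k_0\geq1$ with $v_k^{(0)}>t_k$ for all $k>k_0$. Since $G^{(j)}(\infty)=0$, Rolle's theorem gives $v_k^{(j+1)}>v_k^{(j)}$ for all $j$ and $k$.

It remains to treat $k\leq k_0$. For fixed $n\geq n_0$,
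$$
(-1)^jG^{(j)}(j/\mu_n)=\sum_{l\geq n_0}A_l\big(\mu_le^{-\mu_l/\mu_n}\big)^j .
$$
The bracket has a strict maximum at $l=n$, so the sum has the sign of $A_n$ for large $j$. Taking $n=n_0,\ldots,n_0+k_0$ shows that $v^{(j)}_{k_0}>j/\mu_{n_0+k_0}>t_1$ for large $j$. For such a $j$, let $g$ be the appropriate multiple of $e^{c^2s/2}G^{(j)}(s)$.
\end{proof}

Fix $n_0\geq1$, and let $\cA_m$ be the set of functions $e^{-\lambda_{n_0}s}+\sum_{i=1}^ma_ie^{-\lambda_{n_0+i}s}$ with real $a_i$. By the zero bound, for each set $Z$ of $m$ real points there is exactly one $f_Z\in\cA_m$ vanishing on $Z$, and $f_Z(s)/\prod_{z\in Z}(s-z)>0$ on $\R$. The next lemma is a comparison of a type familiar for Chebyshev systems (see \cite[Chapter 3]{BE95}).

\begin{lem}\label{lem move}
(a) If $Z'$ is obtained from $Z$ by replacing a point $v$ by a new point $t<v$, then $|f_{Z'}|\leq|f_Z|$ on $(-\infty,t]$.

(b) Let $t=\max Z$ and $\tau(n_0)=\sum_{n>n_0}(\lambda_n-\lambda_{n_0})^{-1}$. Then
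$$
1-\frac{\tau(n_0)}{s-t}\leq e^{\lambda_{n_0}s}f_Z(s)\leq1,\qquad s>t .
$$
\end{lem}

\begin{proof}
(a) Let $\omega(s)=\prod_{z\in Z\setminus\{v\}}(s-z)$. The function $f_{Z'}-f_Z$ is a non-trivial combination of $m$ exponentials and vanishes at the $m-1$ zeros of $\omega$. So $(f_{Z'}-f_Z)/\omega$ has no real zero, and it is positive at $v$. Therefore $f_Z/\omega<f_{Z'}/\omega\leq0$ on $(-\infty,t]$.

(b) Put $\nu_i=\lambda_{n_0+i}-\lambda_{n_0}$, $F_0=e^{\lambda_{n_0}s}f_Z$ and $F_i=F_{i-1}+F_{i-1}'/\nu_i$. Then $F_i$ is $1$ plus a combination of $e^{-\nu_{i+1}s},\ldots,e^{-\nu_ms}$. By induction and Rolle's theorem applied to $e^{\nu_is}F_{i-1}$, it has $m-i$ zeros in $(-\infty,t]$, and hence no others. Thus $F_i\geq0$ on $[t,\infty)$, and
$$
F_{i-1}(s)\geq\int_t^s\nu_ie^{-\nu_i(s-x)}F_i(x)\dif x,\qquad s>t,\qquad F_m=1 .
$$
It follows that $F_0(s)\geq\mathbb P(T\leq s-t)$, where $T$ is a sum of independent exponential variables with rates $\nu_1,\ldots,\nu_m$. Markov's inequality gives the lower bound. Similarly, all $m-1$ zeros of $F_0'$ lie below $t$, so $F_0$ increases from $0$ to $1$ on $[t,\infty)$.
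\end{proof}

\begin{proof}[Proof of Proposition \ref{prop osc}]
Suppose that $\limsup_{s\downarrow0}sV_\Delta(s,\delta)<d<\sqrt{\pi^2+2b}$.

\emph{The sign changes.} Put $t_0=\delta$, and let $t_{k+1}$ be the smallest $t\geq0$ such that $\Delta\geq0$ a.e.\ or $\Delta\leq0$ a.e.\ on $(t,t_k)$. Since $V_\Delta(s,\delta)$ is finite for $s>0$, we have $t_{k+1}<t_k$ whenever $t_k>0$. By minimality, and since $\Delta$ does not vanish a.e.\ on $(0,\delta)$, it does not vanish a.e.\ on any non-empty $(t_{k+1},t_k)$, and its signs on these intervals alternate. Hence $V_\Delta(t_{k+1},\delta)\geq k$ whenever $t_{k+1}>0$, and so $\limsup_kkt_k<d$. We may assume $\Delta\geq0$ on $(t_1,\delta)$.

Choose $\epsilon>0$ with $t_1+\epsilon<\delta-\epsilon$ and $\int_{t_1+\epsilon}^{\delta-\epsilon}\Delta>0$. Note that $\tau(n_0)\to0$ as $n_0\to\infty$. Fix $n_0$ so large that \eqref{null} holds for $n\geq n_0$, that $\tau(n_0)\leq\epsilon/2$, and that
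$$
c_0:=\frac12\int_{t_1+\epsilon}^{\delta-\epsilon}e^{-\lambda_{n_0}s}\Delta(s)\dif s-\int_\delta^\infty e^{-\lambda_{n_0}s}|\Delta(s)|\dif s>0 .
$$
If $t_1=0$, this contradicts \eqref{null} for $n=n_0$. So assume $t_1>0$, and take $g$ from Lemma \ref{lem ref}. Since $d^2-\pi^2<2b$, there is $M$ with $|g(s)|\leq Me^{b/s}$ for all $s>0$.

\emph{The test function.} Fix $\eta\in(0,t_1)$, and let $k$ be the number of indices $i\geq1$ with $t_i>\eta$. For small $x>0$, the series $e^{\lambda_{n_0}x}g(s+x)$ converges uniformly in $s\geq0$. Because $b\geq0$, a sufficiently long partial sum $g_1\in\cA_m$, with $m>k$, satisfies $|g_1(s)|\leq2Me^{b/s}$ and has zeros $v_1'>\cdots>v_k'$ with $v_i'>t_i$.

The weight $w(s)=e^{-b/s}|\Delta(s)|+e^{-2b/s}$ is positive and integrable on $(0,\eta)$. Let $g_2$ minimise $\int_0^\eta f^2w$ over all $f\in\cA_m$ that vanish at $v_1',\ldots,v_k'$. We claim that $g_2$ has at least $m-k$ sign changes in $(0,\eta)$. Suppose that it has only $l<m-k$. Then some non-trivial combination $f_0$ of $e^{-\lambda_{n_0+i}s}$, $1\leq i\leq k+l+1$, vanishes at these $l$ points and at the $v_i'$. By the zero bound, these zeros are simple and there are no others. So $f_0g_2$ has one sign on $(0,\eta)$, whereas minimality requires $\int_0^\eta f_0g_2w=0$. This proves the claim.

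Thus $g_2=f_Z$, where $Z$ consists of the $v_i'$ and of $m-k$ points of $(0,\eta)$. Move $v_k'$ to $t_k$, then $v'_{k-1}$ to $t_{k-1}$, and so on up to $v_1'$. Call the resulting function $f$. By Lemma \ref{lem move}(a), $|f|\leq|g_2|$ on $(0,\eta)$. The Cauchy-Schwarz inequality and the minimality of $g_2$ give
\begin{equation}\label{near0}
\int_0^\eta|f\Delta|\leq\Big(\int_0^\eta g_1^2w\Big)^{1/2}\Big(\int_0^\eta e^{b/s}|\Delta|\Big)^{1/2}\leq2M\int_0^\eta\big(e^{b/s}|\Delta(s)|+1\big)\dif s .
\end{equation}

\emph{The contradiction.} The zeros of $f$ in $(\eta,\infty)$ are exactly $t_1,\ldots,t_k$, so $f\Delta\geq0$ a.e.\ on $(\eta,\delta)$. Lemma \ref{lem move}(b) now gives $\int_\eta^\infty f\Delta\geq c_0$. On the other hand, $\int_0^\infty f\Delta=0$ by \eqref{null}. Hence $c_0$ is at most the right-hand side of \eqref{near0}. Neither $c_0$ nor $M$ depends on $\eta$, and letting $\eta\downarrow0$ gives a contradiction. This proves \eqref{osc}.

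\emph{Sharpness.} For $\xi>0$ and $|\arg z|\leq\pi/4$,
$$
\int_0^\infty s^{-1/2}e^{-\xi^2s/2-z^2/(2s)}\dif s=\sqrt{2\pi}\,\frac{e^{-z\xi}}\xi .
$$
Take $z=\sqrt{\pi^2+2b}+i\pi$ and $\xi=\xi_n$ with $n\geq1$, and multiply by $e^{i\pi c}$. The right-hand side becomes real, and taking imaginary parts gives \eqref{null} for $\Delta_b$. The integrability condition and the equality in \eqref{osc} are immediate from \eqref{extremal}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor sfs}]
For $|\theta|=2$ we have $\lambda_{m-1}=\binom m2$, so $\Delta$ is null for a suitable $\kappa$. Then $\Delta(\ell+\cdot)$ is also null, and Proposition \ref{prop osc} applies to it with $b=0$. For optimality, take $\wt\eta_2=1$ and $\wt\eta_1=1+\epsilon\Delta_b$ with $\epsilon$ small. For $b>0$ the function $\Delta_b$ is bounded, and $\sqrt{\pi^2+2b}\to\pi$ as $b\downarrow0$.
\end{proof}

\subsection{The threshold}

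\begin{proof}[Proof of Proposition \ref{prop threshold}(i)]
Let $S^*\sim S$, so that $\beta^*=\beta$, and suppose that $\Pi^*\neq\Pi$. Then $\Delta=\bar\Pi^*-\bar\Pi$ is null, and $0<\int_0^\delta|\Delta|<\infty$ for some $\delta\geq1$. Between consecutive atoms of $\Pi$ the function $\Delta$ is non-increasing. Hence $V_\Delta(s,\delta)\leq2N(s)+C$, and $\limsup_{s\downarrow0}sV_\Delta(s,\delta)\leq2a$. If $b=0$, this contradicts Proposition \ref{prop osc}.

If $b>0$, choose $b_1\in(0,b)$ with $4a^2<\pi^2+2b_1$, and put $r=\sqrt{2b_1}$. Now $\Pi$ is finite and $\Pi^*$ has the same mass, so the two measures give the same integral to every $e^{-\lambda_ns}$, $n\geq0$. By monotone convergence and \eqref{hr},
$$
\int e^{b_1/s}\,\Pi^*(\dif s)\leq C\int h_r\dif\Pi^*=C\int h_r\dif\Pi<\infty .
$$
Therefore $|\Delta(s)|=|\Pi((0,s))-\Pi^*((0,s))|\leq Ce^{-b_1/s}$. Proposition \ref{prop osc} gives $2a\geq\sqrt{\pi^2+2b_1}$, a contradiction.
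\end{proof}

For part (ii) we show that a non-negative combination of the exponentials is controlled by its integral against $\Pi$. For $r>0$, let $\cE_r$ be the Banach space of real series $f(s)=\sum_{n\geq0}a_ne^{-\lambda_ns}$ with $\|f\|_r:=\sup_n|a_n|e^{-rn}<\infty$. Let $\cE$ be the space of finite sums. For $r'<r$ the embedding $\cE_{r'}\subset\cE_r$ is compact. Each $f\in\cE_r$ is analytic in $\Re s>0$, and by \eqref{hr},
\begin{equation}\label{growth}
|f(s)|\leq C\|f\|_r\,(1+x^{-1/2})\,e^{r^2/(2x)},\qquad x=\Re s>0 .
\end{equation}

The next lemma bounds the coefficients of $f$ in terms of its growth, or decay, on the real axis. It uses biorthogonal functions, as in the moment method of \cite{FR71}. For $b\in\R$ put
$$
I_b(f)=\int_0^\infty|f(s)|\,e^{-b/s}s^{-3/2}\dif s .
$$

\begin{lem}\label{lem coeff}
Let $f\in\cE_R$ for some $R>0$, and suppose that $I_b(f)<\infty$.

(a) If $r>0$ and $r^2>\pi^2+2b$, then $\|f\|_r\leq CI_b(f)$, where $C$ depends only on $r$, $b$ and $|\theta|$.

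(b) If $\pi^2+2b<0$, then $f=0$.
\end{lem}

\begin{proof}
Let $L_0=W$, and $L_n(\xi)=W(\xi)(\xi^2-c^2)/(\xi^2-\xi_n^2)$ for $n\geq1$. These functions are even and entire, and $L_n(\xi_m)=0$ for all $m\geq0$ with $m\neq n$. The maximum principle near $\pm\xi_n$ and the identity $|W'(\xi_n)|=\Gamma(n)/\Gamma(n+|\theta|)$, $n\geq1$, give
$$
|L_n(\xi)|\leq C(1+n)^2e^{\pi|\Im\xi|},\qquad|L_n(\xi_n)|\geq C^{-1}(1+n)^{-|\theta|}.
$$
For $\rho=\rho_1+i\rho_2\in\mathbb C$ and $s>0$, define
$$
\phi_n(\rho,s)=\frac1{2\pi i}\int_{\Re\xi=x}e^{s\xi^2/2-\rho\xi}L_n(\xi)\,\xi\dif\xi=\frac1{2\pi}\int_\R e^{-sy^2/2}L_n(iy)\,y\sin(\rho y)\dif y .
$$
The first integral does not depend on $x\in\R$. The function $\phi_n$ is entire in $\rho$, and $\phi_n(0,s)=0$. Use the first form with $x=\rho_1/s$ when $s\leq1$, and the second form when $s\geq1$. This gives, locally uniformly in $\rho$,
\begin{equation}\label{phi}
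|\phi_n(\rho,s)|\leq C(1+n)^2s^{-3/2}\exp\Big(-\frac{\rho_1^2-(\pi+|\rho_2|)^2}{2s}\Big),\qquad s>0 .
\end{equation}

Let $\rho>\pi$ be real. The function $e^{-\rho\sqrt{2z}}L_n(\sqrt{2z})$ is analytic in $\Re z>0$, continuous up to the boundary, and $O(e^{-(\rho-\pi)\sqrt{|z|}})$. It is therefore the Laplace transform of its inversion integral over $\Re z=0$. In the variable $\xi=\sqrt{2z}$, that integral is the first one defining $\phi_n$, taken over the rays $\arg\xi=\pm\pi/4$. The rays may be moved to the imaginary axis. Indeed, for $\xi=x+iy$ with $0\leq x\leq|y|$, convexity in $x$ gives
$$
s(x^2-y^2)/2-\rho x+\pi|y|\leq\max\{-sy^2/2+\pi|y|,\ -(\rho-\pi)|y|\}.
$$
Hence $\int_0^\infty e^{-s\xi^2/2}\phi_n(\rho,s)\dif s=e^{-\rho|\xi|}L_n(\xi)$ for real $\xi\neq0$, and by \eqref{phi} also for $\xi=0$.

For $\rho>\sqrt{\pi^2+R^2}$, the bounds \eqref{hr} and \eqref{phi} justify termwise integration, so
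\begin{equation}\label{biorth}
\int_0^\infty f(s)e^{-c^2s/2}\phi_n(\rho,s)\dif s=a_nL_n(\xi_n)e^{-\rho|\xi_n|}.
\end{equation}
By \eqref{phi} and $I_b(f)<\infty$, the left-hand side is analytic in $\rho$ near the half-line $\{\rho\geq0:\rho^2>\pi^2+2b\}$. So \eqref{biorth} holds on the whole half-line, and there $|a_n|\leq C(1+n)^{2+|\theta|}e^{\rho n}I_b(f)$. For (a), choose $\rho<r$. For (b), put $\rho=0$ in \eqref{biorth}.
\end{proof}

Next we bound the growth of $f$ by its values and derivatives at the atoms. The argument follows classical theorems on growth along a sequence of points (see \cite{Levinson}). Let $3\leq u_1<u_2<\cdots$ satisfy $k/u_k\to a\in(0,\infty)$ and $\inf_k(u_{k+1}-u_k)>0$. We use the standard fact (\cite{Levinson}, \cite[Chapter II]{Levin}) that $H(u)=\prod_k(1-u^2/u_k^2)$ satisfies
\begin{equation}\label{H}
\log|H(u)|=\pi a|\Im u|+o(|u|)
\end{equation}
as $|u|\to\infty$ outside discs of any fixed radius around the points $\pm u_k$. Write $\check f(u)=f(1/u)$ and, for $\gamma\in\R$ and $r>0$,
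\begin{gather*}
M_\gamma(f)=\sup_{\Re u\geq1,\ |\Im u|\leq1}|\check f(u)|e^{-\gamma\Re u},\qquad m_\gamma(f)=\sup_k\big(|\check f(u_k)|+|\check f'(u_k)|\big)e^{-\gamma u_k},\\
\chi(r)=\frac{r^2}2-\frac{2\pi^2a^2}{r^2}.
\end{gather*}

\begin{lem}\label{lem interp}
If $\gamma'>\max\{\gamma,\chi(r)\}$, then $M_{\gamma'}(f)\leq C(\|f\|_r+m_\gamma(f))$ for all $f\in\cE_r$.
\end{lem}

\begin{proof}
Assume $\|f\|_r+m_\gamma(f)\leq1$, and choose $\gamma''$ strictly between $\max\{\gamma,\chi(r)\}$ and $\gamma'$. Put $t=2\pi a/r^2$ and $\Sigma=\{u:\Re u\geq1,\ |\Im u|\leq t\Re u\}$. Fix disjoint discs of a common small radius around the $u_k$, inside $\Sigma$. Consider
$$
\Psi(u)=\check f(u)e^{-\gamma''u}/H(u)^2 .
$$
On $\Sigma$ we have $1/\Re(1/u)\leq(1+t^2)\Re u$. By \eqref{growth} and \eqref{H}, $|\Psi(u)|\leq Ce^{C|u|}$ on $\Sigma$ outside the discs. Moreover $|\Psi|\leq C$ on $\partial\Sigma$, because
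$$
r^2(1+t^2)/2-2\pi at=\chi(r)<\gamma'' .
$$
By \eqref{H} and Cauchy's estimates, the function $(u-u_k)^2e^{-\gamma''u}/H(u)^2$ and its derivative at $u_k$ are at most $e^{(-\gamma''+o(1))u_k}$ in modulus. So the principal part of $\Psi$ at $u_k$ has coefficients of modulus at most $e^{(\gamma-\gamma''+o(1))u_k}$. The sum $Q$ of these principal parts is therefore bounded by $C$ outside the discs.

The function $\Psi-Q$ is analytic on $\Sigma$, of exponential type, and bounded by $C$ on $\partial\Sigma$. Since $\Sigma$ has opening less than $\pi$, the Phragm\'en-Lindel\"of principle gives $|\Psi-Q|\leq C$ on $\Sigma$. Thus $|\check f(u)|\leq C|e^{\gamma''u}H(u)^2|$ on $\Sigma$ outside the discs. The claim follows from \eqref{H}, the maximum principle inside the discs, and \eqref{growth} on the bounded part of the half-strip outside $\Sigma$.
\end{proof}

\begin{lem}\label{lem key}
Let $\delta>0$.

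(a) Under the assumptions of Proposition \ref{prop threshold}(ii), there are $r>0$ and $C$ such that $\|f\|_r\leq C\int_{(0,\delta]}f\dif\Pi$ for every $f\in\cE$ that is non-negative on $(0,\delta]$.

(b) For every $r>\pi$ there is $C$ such that $\|f\|_r\leq C\int_0^\delta|f(s)|\dif s$ for every $f\in\cE$.
\end{lem}

\begin{proof}
(a) Put $u_k=1/s_k$. After increasing $b$ slightly and discarding finitely many atoms, we may assume that $u_1\geq3+1/\delta$ and $\Pi(\{s_k\})\geq e^{-bu_k}$ for all $k$. We still have $r_0:=\sqrt{\pi^2+2b}<2a$. Then
$$
\chi(r_0)=b+\frac{\pi^2}2\Big(1-\frac{4a^2}{r_0^2}\Big)<b,
$$
so we can fix $r\in(r_0,2a)$ with $\chi(r)<b$. Suppose that the inequality fails for this $r$. Then there are $f_i\in\cE$, non-negative on $(0,\delta]$, with $\|f_i\|_r=1$ and $1\geq\int_{(0,\delta]}f_i\dif\Pi\to0$. In particular $0\leq\check f_i(u_k)\leq e^{bu_k}$.

\emph{Positivity controls the growth.} Let $\gamma_*=\inf\{\gamma:\sup_iM_\gamma(f_i)<\infty\}$. By \eqref{growth}, $\gamma_*\leq r^2/2$. Take $\gamma>\max\{\gamma_*,b\}$. Cauchy's estimates give $|\check f_i''|\leq Ce^{\gamma u_k}$ on $[u_k-1,u_k+1]$. Hence, for $0<x\leq1$,
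$$
0\leq\check f_i(u_k\pm x)\leq e^{bu_k}\pm x\check f_i'(u_k)+Cx^2e^{\gamma u_k}.
$$
The choice $x=e^{(b-\gamma)u_k/2}$ shows that $\sup_im_{(b+\gamma)/2}(f_i)<\infty$. Since $\chi(r)<b$, Lemma \ref{lem interp} gives $\gamma_*\leq(b+\gamma)/2$. As $\gamma>\max\{\gamma_*,b\}$ was arbitrary, $\gamma_*\leq b$.

\emph{Compactness.} It follows, using also \eqref{growth} for $s\geq1$, that $\sup_iI_{b'}(f_i)<\infty$ for every $b'>b$. By Lemma \ref{lem coeff}(a), the $f_i$ are bounded in $\cE_{r'}$ for $r_0<r'<r$. A subsequence therefore converges in $\cE_r$ to some $f$ with $\|f\|_r=1$. This limit is non-negative on $(0,\delta]$ and vanishes at every $s_k$. All these zeros are thus at least double, and $m_\gamma(f)=0$ for every $\gamma\in\R$.

\emph{The limit has too many zeros.} Let $r_*=\inf\{\rho>0:f\in\cE_\rho\}$, so that $r_*\leq r<2a$. For $\rho>r_*$, Lemma \ref{lem interp} shows that $I_{b'}(f)<\infty$ for all $b'>\chi(\rho)$. Since $f\neq0$, the two parts of Lemma \ref{lem coeff} give
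$$
r_*^2\leq\pi^2+2\chi(\rho)=\rho^2+\pi^2\Big(1-\frac{4a^2}{\rho^2}\Big).
$$
Because $r_*<2a$, this fails as $\rho\downarrow r_*$, also when $r_*=0$. This contradiction proves (a).

(b) This is a classical type of estimate (compare \cite{FR71}); we derive it from Lemma \ref{lem coeff}. Choose $b>0$ and $r'\in(\pi,r)$ with $r'^2>\pi^2+2b$. Then
$$
\|f\|_{r'}\leq CI_b(f)\leq C\int_0^\delta|f|+C\|f\|_r .
$$
If $\|f_i\|_r=1$ and $\int_0^\delta|f_i|\to0$, a subsequence converges in $\cE_r$ to a limit of norm one that vanishes on $(0,\delta)$. By analyticity the limit vanishes on $(0,\infty)$, so all its coefficients are zero, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop threshold}(ii)]
Fix $\delta>0$. By Lemma \ref{lem key}(a) and \eqref{growth}, there is $C_1$ such that
\begin{equation}\label{dominate}
\sup_{s\geq\delta}|f(s)|\leq C_1\int_{(0,\delta]}f\dif\Pi\qquad\text{for all }f\in\cE\text{ with }f\geq0\text{ on }(0,\delta].
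\end{equation}
Let $\nu$ be a finite measure on $(\delta,\infty)$ such that $\sigma=\nu-\Pi|_{(\delta,\infty)}$ has total variation at most $1/C_1$. For $f\in\cE$ with $f(0)=0$, define
$$
\Lambda(f)=\int_{(0,\delta]}f\dif\Pi-\int f\dif\sigma .
$$
The corresponding functions $f(s)/s$ form a subspace of $C[0,\delta]$ that contains the strictly positive function $(1-e^{-\lambda_1s})/s$. By \eqref{dominate}, $\Lambda$ is a positive functional on this subspace. By M. Riesz's extension theorem and the Riesz representation theorem, it is given by a finite positive measure on $[0,\delta]$. In other words,
$$
\Lambda(f)=\beta_0f'(0)+\int f\dif\Pi_0
$$
for some $\beta_0\geq0$ and some L\'evy measure $\Pi_0$ on $(0,\delta]$. Taking $f=1-e^{-\lambda_ns}$ shows that the clock with drift $\beta+\beta_0$ and L\'evy measure $\Pi_0+\nu$ is equivalent to $S$.
\end{proof}

\subsection{Clocks with a L\'evy density}

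\begin{proof}[Proof of Proposition \ref{prop resolution}]
The density $p$ is bounded below near $0$, so Lemma \ref{lem key}(b) implies \eqref{dominate}. Flexibility follows as in the preceding proof.

Let $\mu$ and $\mu^*$ be the images of $\Pi$ and $\Pi^*$ under $s\mapsto1/s$. Then $D(u)=(\mu^*-\mu)((0,u])$. For large $u$ the measure $\mu$ has density $q(u)=u^{-2}p(1/u)=(1+o(1))Au^{\alpha-1}$. We must show that, for both signs,
$$
\sup_{S^*\sim S}\big(\pm D(u)\big)=\Big(\frac1\pi+o(1)\Big)q(u),\qquad u\to\infty .
$$

\emph{Upper bound.} We use the following properties of Beurling's function $B$ \cite{Vaaler}. It satisfies $B(0)=1$, $0\leq B(x)-\sgn x\leq C/(1+x^2)$ and $\int(B-\sgn)=1$. Its derivative is $O(x^{-2})$. The Fourier transform $\int B'(x)e^{-itx}\dif x$ is continuous, vanishes outside $[-2\pi,2\pi]$, and is smooth on $[-2\pi,0]$ and on $[0,2\pi]$.

Fix $\Omega\in(0,\pi^2)$, and put
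$$
\Theta_+(x)=\tfrac12\big(1+B(\Omega x/2\pi)\big),\qquad\Theta_-(x)=1-\Theta_+(-x),\qquad e_\pm=\pm(\Theta_\pm-\mathbf 1_{[0,\infty)}).
$$
Then $0\leq e_\pm(x)\leq C/(1+x^2)$ and $\int e_\pm=\pi/\Omega$. Let $k_\pm$ be the Fourier transform of $\Theta_\pm'$. Any L\'evy tail satisfies $\int_0^\infty\bar\Pi(1/v)(1+v^2)^{-1}\dif v<\infty$. So Fubini's theorem, followed by Parseval's formula for $e^{-\epsilon v}D(v)$ and the limit $\epsilon\downarrow0$, gives
$$
\int\Theta_\pm(u-v)\,(\mu^*-\mu)(\dif v)=\int_0^\infty\Theta_\pm'(u-v)D(v)\dif v=\frac1{2\pi}\int_{-\Omega}^\Omega k_\pm(t)\widehat D(it)e^{itu}\dif t .
$$
By Proposition \ref{prop gap} and two integrations by parts, this is $O(u^{-2})$, uniformly over $S^*\sim S$. Since $\mu^*\geq0$, we obtain
$$
\pm D(u)=O(u^{-2})-\int e_\pm(u-v)\,(\mu^*-\mu)(\dif v)\leq O(u^{-2})+\int e_\pm(u-v)\,\mu(\dif v).
$$
In the last integral, the range $v\leq u/2$ contributes $O(u^{\alpha-2}\log u)$. By dominated convergence, the range $v>u/2$ contributes $(\pi/\Omega+o(1))q(u)$. Letting $\Omega\uparrow\pi^2$ proves the upper bound.

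\emph{Lower bound.} Fix $\Omega>\pi^2$, $\epsilon\in(0,1)$ and one of the two signs. Consider the sawtooth of period $2\pi/\Omega$ that equals $\pi/\Omega-x$ on $(0,2\pi/\Omega)$. It has mean zero, and its distributional derivative is at least $-1$. A translate of one of its Fej\'er means is therefore a real trigonometric polynomial $T$, with frequencies in $\Omega\mathbb Z\setminus\{0\}$, such that $T'\geq-1$ and $\pm T(0)\geq\pi/\Omega-\epsilon$.

Let $\omega(x)=(xe^{1-x})^3$. On $[0,\infty)$ we have $0\leq\omega\leq1=\omega(1)$, and $x\omega'(x)$ is bounded. For $U\geq1$ put
$$
D_U(u)=(1-\epsilon)Au^{\alpha-1}\,\omega(u/U)\,T(u-U).
$$
There is $u_0$, independent of $U$, such that $p$ is bounded below on $(0,1/u_0)$ and
\begin{equation}\label{slope}
D_U'(u)\geq-(1-\epsilon)Au^{\alpha-1}-Cu^{\alpha-2}\geq-(1-\epsilon/2)\,q(u),\qquad u>u_0 .
\end{equation}
Let $\sigma_U$ be the image under $u\mapsto1/u$ of the finite signed measure $D_U'(u)\mathbf 1_{\{u>u_0\}}\dif u$. On $(0,u_0]$ both $D_U$ and $D_U'$ are $O(U^{-3})$. Integration by parts gives, for $n\geq0$,
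$$
\int e^{-\lambda_ns}\,\sigma_U(\dif s)=-\lambda_n\int_0^\infty e^{-\lambda_n/u}u^{-2}D_U(u)\dif u+O\big(U^{-3}e^{-\lambda_n/u_0}\big).
$$
The integral on the right is a combination, with coefficients $O(U^{-3})$, of a fixed finite number of integrals
$$
\int_0^\infty u^\alpha e^{-\lambda_n/u-3u/U+ij\Omega u}\dif u,\qquad j\in\mathbb Z\setminus\{0\}.
$$
Rotate the path to $u=x(1+i\sgn j)$, $x>0$. For any $\Omega'\in(\pi^2,\Omega)$, each of these integrals is then bounded in modulus by
$$
C\int_0^\infty x^\alpha e^{-\lambda_n/(2x)-\Omega x}\dif x\leq Ce^{-\sqrt{2\Omega'\lambda_n}}\leq Ce^{-\sqrt{\Omega'}\,n}.
$$
Choose $r\in(\pi,\sqrt{\Omega'})$. Summing over $n$ and applying Lemma \ref{lem key}(b), we get
$$
\Big|\int f\dif\sigma_U\Big|\leq CU^{-3}\|f\|_r\leq CU^{-3}\int_0^{1/u_0}|f(s)|\dif s,\qquad f\in\cE .
$$
By the Hahn-Banach theorem, there is a function $g_U$ on $(0,1/u_0)$ with $|g_U|\leq CU^{-3}$ and $\int f\dif\sigma_U=\int fg_U\dif s$ for all $f\in\cE$.

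Set $\Pi^*=\Pi+\sigma_U-g_U(s)\dif s$ and $\beta^*=\beta$. By \eqref{slope}, the density of $\Pi^*$ on $(0,1/u_0)$ is at least $\epsilon p/2-CU^{-3}$, which is non-negative for large $U$. So $\Pi^*$ is a L\'evy measure. Since $\Pi^*-\Pi$ annihilates $\cE$, we have $S^*\sim S$. For this clock,
$$
\pm D(U)=\pm D_U(U)+O(U^{-3})\geq(1-\epsilon)\Big(\frac\pi\Omega-\epsilon\Big)AU^{\alpha-1}-CU^{-3}.
$$
Dividing by $q(U)$ and letting $U\to\infty$, then $\epsilon\downarrow0$ and $\Omega\downarrow\pi^2$, completes the proof.
\end{proof}

\end{document}
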